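# Spectral estimation for graph supOU processes on growing networks: From consistency to spurious memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta and Veraart estimate the memory parameter $\alpha$ and the network effect of a graph supOU process from the spectral radii of scaled sample autocovariance matrices. This article determines how many nodes $d$ their method tolerates for $N$ observations. The graph is arbitrary, and the Lévy basis is a normal variance mixture satisfying detailed balance. If the basis has any jumps, the estimator is consistent exactly when $d=o(N^{1-1/\alpha})$, even under short memory. For a Gaussian basis with long memory, the critical size is $N^{\alpha-1}$. At the critical size we identify the limit of the spectral radii, which in the jump case is a function of one Fréchet variable. The true parameter then survives with positive probability only if the random walk on the network is transient. Beyond the critical size, the spectral radius tends to one at every lag.

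*MSC classes:* 62M10, 60B20, 60G10, 60G70, 05C81.

## 1 Introduction

Network models describe many dependent time series with few parameters. In continuous time, Courgeau and Veraart (2022) studied graph Ornstein–Uhlenbeck (OU) processes, and Chen and Veraart (2026) considered an edge-indexed version. Boetti et al. (2025) proposed long-memory network models in discrete time. Building on the superpositions of OU (supOU) processes of Barndorff-Nielsen (2001) and Barndorff-Nielsen and Stelzer (2011), Mehta and Veraart (2025) introduced graph supOU processes. In their Gamma specification, correlations decay like $h^{1-\alpha}$ for some $\alpha>1$.

The first step of their two-step estimator fits a parametric curve to the spectral radii of the matrices $\widehat{\mathrm{cov}}(h)\,\widehat{\mathrm{var}}^{-1}$. The method is intended for large networks, and they prove consistency when the number of nodes is fixed. We ask how large the network may be, and what the statistic measures once the network is too large.

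Several results on large random matrices are related to this question. The closest is due to Merlevède et al. (2019), who found the asymptotics of the largest sample covariance eigenvalue for independent copies of a Gaussian long-memory series, with $d$ proportional to $N$. Onatski and Wang (2021) analysed spurious factors in highly persistent panels, and Liu and Wang (2026) studied extreme eigenvalues for nonstationary vector autoregressions. Davis et al. (2014) obtained Fréchet limits caused by heavy-tailed entries. These works concern symmetric matrices. Our matrix is a non-symmetric ratio, and it breaks down while $d/N\to0$, for a stationary process which may have moments of all orders.

We obtain three results.

1. The critical network size is $N^{1-1/\alpha}$ for every $\alpha>1$ as soon as the basis has jumps. For a Gaussian basis it is $N^{\alpha-1}$ if $\alpha<2$, and every power of $N$ below one is admissible if $\alpha\ge2$. Hence the second-order structure does not determine the critical size.
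2. A single formula describes the spectral radius below, at and above the critical size.
3. At the critical size, the Green function of the random walk on the network decides whether the true parameter can still be recovered.

To our knowledge, these results are new, but the proofs use several known ideas. Hosking (1996) showed that differences of sample autocovariances behave better under long memory than the autocovariances themselves. The scale $N^{1/\alpha}$ appears in the stable limits for integrated supOU processes of Grahovac et al. (2019). Our outlier transition is of the type found by Baik et al. (2005) and Benaych-Georges and Nadakuditi (2011). Its link with transience parallels the Birman–Schwinger analysis of weakly coupled Schrödinger operators; see Simon (1976).

Section 2 describes the model and the estimator. Section 3 states the main results, Section 4 applies them to particular networks, and Section 5 lists what remains open. Appendix A proves the limit theorem.

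## 2 Graph supOU processes on growing networks

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{spr}$ for the spectral radius, and $\preceq$ for the positive semidefinite order. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. A random quantity is *negligible* if its norm is $O_P(N^{-\delta})$ for some $\delta>0$. Constants $C$ do not depend on $N$ or on the graph.

### 2.2 The model and assumptions

For each $N$, consider an undirected graph with $d=d_N$ nodes, none of them isolated. Let $\mathbf A$ be its adjacency matrix, $n_i$ its degrees, and $\mathbf D=\operatorname{diag}(n_i^{-1})$. Then $\mathbf P=\mathbf D\mathbf A$ is the transition matrix of the simple random walk. It is denoted by $\bar{\mathbf A}^\top$ in Mehta and Veraart (2025). Its eigenvalues are $1=a_1\ge\dots\ge a_d\ge-1$, and we set $\mu_N=d^{-1}\sum_j\delta_{a_j}$.

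Fix $\alpha>1$ and $c\in(-1,0)$, and let $\pi$ be the $\Gamma(\alpha,1)$ law. The graph supOU process is
$$
X_t=\int_0^\infty\int_{-\infty}^t e^{-\theta(\mathbf I+c\mathbf P)(t-s)}\,\Lambda(d\theta,ds),
$$
where $\Lambda$ is an $\mathbb R^d$-valued Lévy basis with $\mathrm E\,e^{iu^\top\Lambda(B)}=\exp\{\phi(u)(\pi\otimes\mathrm{Leb})(B)\}$. A negative $c$ means that neighbours reinforce each other. This is the sign found in the wind data of Mehta and Veraart (2025).

**Assumption 1.** For some $\mu_L\in\mathbb R^d$ and a positive definite matrix $\mathbf\Sigma$,
$$
\phi(u)=iu^\top\mu_L-\psi\big(\tfrac12u^\top\mathbf\Sigma u\big),\qquad \psi(z)=bz+\int_0^\infty(1-e^{-zv})\,\nu_0(dv).
$$
The constant $b\ge0$ and the measure $\nu_0$ on $(0,\infty)$ do not depend on $N$. They satisfy $b+\int v\,\nu_0(dv)=1$ and $\int v^p\nu_0(dv)<\infty$ for some $p>\alpha$.

This class contains the Gaussian bases ($\nu_0=0$) and the symmetric normal inverse Gaussian and variance gamma bases. It also contains the compound Poisson bases with centred normal jumps used by Mehta and Veraart (2025).

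Let $(v_i,\theta_i,s_i)$ be the points of a Poisson process with intensity $\nu_0\otimes\pi\otimes\mathrm{Leb}$. We realise $\Lambda$ so that it has a jump $\sqrt{v_i}\,U_i$ at $(\theta_i,s_i)$, where the $U_i\sim \mathrm N(0,\mathbf\Sigma)$ are independent.

**Assumption 2.** The detailed balance condition $\mathbf P\mathbf\Sigma=\mathbf\Sigma\mathbf P^\top$ holds.

Examples are $\mathbf\Sigma=\sigma^2\mathbf I$ on a regular graph, and $\mathbf\Sigma=f(\mathbf P)\mathbf D$ on any graph, for any positive function $f$.

**Assumption 3.** We have $d\le N^\beta$ for some $\beta<1-1/p$, and $\mu_N$ converges weakly to a measure $\mu$.

If $\nu_0$ has moments of all orders $p>1$, any $\beta<1$ is allowed. The measures $\mu_N$ always converge along subsequences.

### 2.3 The spectral estimator

Set
$$
r(t)=(1+t)^{1-\alpha},\qquad k(a)=1+ca,\qquad k_j=k(a_j),\qquad k_*=1+c.
$$
The scaled autocovariance matrix at lag $h$ has eigenvalues $r(k_jh)$. Its spectral radius is therefore $\rho_h:=r(k_*h)$.

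Given observations $X_1,\dots,X_N$ with sample mean $\overline X$ and sample variance matrix $\widehat{\mathrm{var}}$, define
$$
\widehat{\mathrm{cov}}(h)=\frac1{N-h}\sum_{t=1}^{N-h}(X_t-\overline X)(X_{t+h}-\overline X)^\top,\qquad 
\hat l(h)=\operatorname{spr}\big(\widehat{\mathrm{cov}}(h)\,\widehat{\mathrm{var}}^{-1}\big).
$$
We will see that the inverse exists w.h.p.

Fix $N^*\ge2$ and a rectangle $\mathcal K=[\alpha_-,\alpha_+]\times[c_-,c_+]\subset(1,\infty)\times(-1,1)$ containing $\xi_0=(\alpha,c)$ in its interior. The estimator of Mehta and Veraart, computed over $\mathcal K$, is any measurable choice
$$
\hat\xi=(\hat\alpha,\hat c)\in\operatorname*{arg\,min}_{(\alpha',c')\in\mathcal K}\ \sum_{h=1}^{N^*}\Big(\hat l(h)-\big(1+(1+c')h\big)^{1-\alpha'}\Big)^2. \tag{1}
$$

## 3 Limit theory for the spectral estimator: Main results

We distinguish two cases and measure the size of the network by $\tau_N$.

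- **Case (J):** $\nu_0\ne0$ and $\alpha>1$. Set $\tau_N=d/N^{1-1/\alpha}$.
- **Case (G):** $\nu_0=0$ and $1<\alpha<2$. Set $\tau_N=d/N^{\alpha-1}$.

### 3.1 The limit function

Let $\omega$ be a positive continuous function on $[-1,1]$. In case (J), let $\mathcal N(\omega)$ be the norm of the integral operator on $L^2(\mu)$ with kernel
$$
\frac{2\sqrt{k(a)k(a')}}{k(a)+k(a')}\sqrt{\omega(a)\omega(a')}. \tag{2}
$$
In case (G), set
$$
\mathcal N(\omega)=\lambda_\alpha\int k(a)^{1-\alpha}\omega(a)\,\mu(da).
$$
Here $\lambda_\alpha>0$ is the norm of the operator with kernel $|x-y|^{1-\alpha}$ on $L^2[0,1]$, compressed to the functions with mean zero.

For $h\in\mathbb N$, $\ell\in(\rho_h,1)$ and $x\in[0,\infty)$, define
$$
\omega_{h,\ell}(a)=\frac{1-\ell}{\ell-r(k(a)h)},\qquad 
L_h(x)=\inf\{\ell\in(\rho_h,1):x\,\mathcal N(\omega_{h,\ell})\le1\},
$$
and put $L_h(\infty)=1$. Finally, let
$$
x_h^*=\lim_{\ell\downarrow\rho_h}\frac1{\mathcal N(\omega_{h,\ell})},\qquad 
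\mathcal G=\int\frac{\mu(da)}{1-a}\in(0,\infty].
$$

**Proposition 3.1.** *The function $L_h:[0,\infty]\to[\rho_h,1]$ is continuous. It equals $\rho_h$ on $[0,x_h^*]$ and is strictly increasing on $[x_h^*,\infty]$. Moreover, $x_h^*>0$ if and only if $\mathcal G<\infty$, and*
$$
\mathcal G=\sum_{n\ge0}\ \lim_{N\to\infty}d^{-1}\operatorname{tr}\mathbf P^n. \tag{3}
$$

*Proof.* The functional $\mathcal N$ is monotone and positively homogeneous. The ratio $\omega_{h,\ell'}/\omega_{h,\ell}$ tends to one uniformly as $\ell'\to\ell$, and it is at most $(1-\ell')/(1-\ell)$ when $\ell'>\ell$. Thus $\ell\mapsto1/\mathcal N(\omega_{h,\ell})$ is a continuous increasing bijection from $(\rho_h,1)$ onto $(x_h^*,\infty)$. Its inverse is $L_h$, which gives the first two assertions.

The first factor in (2) lies in $[\sqrt{1-c^2},1]$. Hence, in both cases, $\mathcal N(\omega)$ lies between two positive constant multiples of $\int\omega\,d\mu$. By the mean value theorem, $\rho_h-r(k(a)h)$ lies between two positive constant multiples of $1-a$. Monotone convergence now shows that $x_h^*>0$ exactly when $\mathcal G<\infty$.

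For (3), expand $\int(1-za)^{-1}\mu(da)$ in powers of $z$. The coefficients are the nonnegative limits in (3), and we let $z\uparrow1$. ∎

If the graphs converge locally, (3) identifies $\mathcal G$ as the expected number of visits of the random walk to its starting point in the limit graph. We call the network *transient* if $\mathcal G<\infty$.

### 3.2 The spectral radius

In case (J), define
$$
\Xi_N=\frac{\alpha-1}{N^{1/\alpha}}\max_{i:\,0<s_i\le N}\frac{v_i}{\theta_i},\qquad 
\kappa=\frac{(\alpha-1)^\alpha}{\Gamma(\alpha+1)}\int v^\alpha\nu_0(dv),
$$
where an empty maximum is zero. The ratio $v_i/\theta_i$ is the variance of a shock multiplied by its lifetime.

**Theorem 3.2 (Limit of the spectral radius).** *Suppose that Assumptions 1–3 hold, and fix $h\in\mathbb N$.*

*(i) In case (J), $\mathbb P(\Xi_N\le x)\to\exp(-\kappa x^{-\alpha})$ for $x>0$, and*
$$
\hat l(h)=L_h(\tau_N\Xi_N)+o_P(1).
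$$

*(ii) In case (G), $\hat l(h)=L_h(\tau_N)+o_P(1)$.*

*(iii) If $\nu_0=0$ and $\alpha\ge2$, then $\hat l(h)\to\rho_h$ in probability.*

The proof is given in Appendix A. The sequence $\tau_N$ need not converge or stay bounded. In particular, $\hat l(h)\to\rho_h$ if $\tau_N\to0$, and $\hat l(h)\to1$ if $\tau_N\to\infty$. In case (J), a single shock determines the limit at all lags.

### 3.3 Consequences for parameter estimation

Let $x^*=\min_{h\le N^*}x_h^*$. By Proposition 3.1, $x^*>0$ exactly for transient networks.

**Theorem 3.3 (Sharp consistency threshold).** *Suppose that Assumptions 1–3 hold and that $\tau_N\to\tau\in[0,\infty]$.*

*(i) In case (J), $\hat\xi$ is consistent if and only if $\tau=0$. For $0<\tau<\infty$,*
$$
\lim_{\epsilon\downarrow0}\liminf_{N\to\infty}\mathbb P(\|\hat\xi-\xi_0\|<\epsilon)=
\begin{cases}\exp\{-\kappa(\tau/x^*)^\alpha\},&\mathcal G<\infty,\\ 0,&\mathcal G=\infty,\end{cases}
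$$
*and the same holds with $\limsup$ in place of $\liminf$.*

*(ii) In case (G), $\hat\xi$ is consistent if and only if $\tau\le x^*$.*

*(iii) In both cases, if $\tau=\infty$, then $\hat\xi\to(\alpha_-,c_-)$ in probability.*

Beyond the critical size, the method therefore reports the longest memory and the strongest reinforcement that $\mathcal K$ permits, whatever the true values are.

*Proof.* For $x\in[0,\infty]$, let $\mathcal M(x)$ be the compact set of minimisers in (1) when $\hat l(h)$ is replaced by $L_h(x)$.

If $x\le x^*$, the loss vanishes at $\xi_0$. It vanishes nowhere else, because lags one and two identify the parameters. Indeed, $\log(1+2k)/\log(1+k)$ is strictly decreasing in $k>0$, since $u/((1+u)\log(1+u))$ is strictly decreasing in $u>0$. Thus $\mathcal M(x)=\{\xi_0\}$.

If $x>x^*$, all residuals $L_h(x)-\rho_h$ are nonnegative and at least one is positive. The derivative of the loss in $\alpha'$ is then positive at the interior point $\xi_0$, so $\xi_0\notin\mathcal M(x)$.

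The fitted curve is smaller than one and strictly decreasing in both parameters. Hence $\mathcal M(\infty)=\{(\alpha_-,c_-)\}$.

Let $z_N=\tau_N\Xi_N$ in case (J) and $z_N=\tau_N$ in case (G), and let $z$ be its limit in law on $[0,\infty]$. By Theorem 3.2 and the continuity of $L_h$ and of the loss, every subsequential limit $(z,\xi)$ of $(z_N,\hat\xi)$ satisfies $\xi\in\mathcal M(z)$ almost surely. This proves (iii).

By the portmanteau theorem, all limit points of $\mathbb P(\|\hat\xi-\xi_0\|<\epsilon)$ lie between
$$
\mathbb P(z\le x^*)\quad\text{and}\quad\mathbb P\big(\operatorname{dist}(\xi_0,\mathcal M(z))\le\epsilon\big).
$$
The second probability decreases to the first as $\epsilon\downarrow0$. This proves (i) and (ii). ∎

## 4 Examples

**Example 4.1 (Complete graphs).** If $d\to\infty$, then $\mu=\delta_0$ and $\mathcal G=1$. In case (J),
$$
\hat l(h)=\max\left\{\rho_h,\ \frac{r(h)+\tau_N\Xi_N}{1+\tau_N\Xi_N}\right\}+o_P(1),\qquad x_h^*=\frac{\rho_h-r(h)}{1-\rho_h}.
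$$
At the critical size, the limit law has an atom at the true value and a density on $(\rho_h,1)$. In case (G), the same formula for $\hat l(h)$ holds with $\lambda_\alpha$ in place of $\Xi_N$.

**Example 4.2 (Lattices, trees and planar networks).** Growing discrete tori are transient exactly in dimensions three and higher. For $q$-regular graphs with $q\ge3$ and girth tending to infinity, $\mathcal G=(q-1)/(q-2)$.

Local limits of finite planar graphs with bounded degrees are recurrent (Benjamini and Schramm, 2001). Such networks, which are natural models of power grids, have $x^*=0$. On them the estimator is inconsistent for every $\tau>0$ in both cases.

**Remark 4.3.** The critical size is small. In the simulation design of Mehta and Veraart (2025), $(d,N,\alpha)=(24,1000,1.5)$, so $d/N^{1-1/\alpha}=2.4$. For their wind data, with $N=26{,}304$ and $\hat\alpha=1.44$, the ratio is about $1.1$. These figures only indicate orders of magnitude, since our results are asymptotic and their noise need not satisfy Assumption 2.

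**Remark 4.4.** The breakdown comes from taking the spectral radius, and the data remain informative. The series $\sum_i n_iX_{t,i}$ is a univariate supOU process with autocorrelation $\rho_h$. Up to location and scale, its law does not depend on the graph. Its sample autocorrelations therefore estimate $\rho_h$ consistently for any $d$.

## 5 Conclusion and outlook

We have determined the network sizes for which spectral-radius estimation of a graph supOU process is consistent. The critical exponent depends on the memory parameter and on the presence of jumps. The behaviour at the critical size depends on the Green function of the network.

Our proof does not cover noise that violates detailed balance, bases with independent jumps at each node, or dimensions proportional to $N$. These cases remain open.

## Appendix A: Proof of Theorem 3.2

We split the process into a fast and a slow part. The fast part produces the population autocovariances, while the slow part adds essentially the same matrix at every lag. We then determine the effect of that matrix on the spectral radius.

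### A.1 A conditionally Gaussian representation

Define the random measure
$$
M=b\,\pi\otimes\mathrm{Leb}+\sum_i v_i\delta_{(\theta_i,s_i)},\qquad \mathrm EM=\pi\otimes\mathrm{Leb}.
$$
By Assumption 1, given $M$, the centred basis is a Gaussian white noise with covariance $\mathbf\Sigma\,M$. By Assumption 2,
$$
\mathbf\Sigma^{-1/2}\mathbf P\mathbf\Sigma^{1/2}=\mathbf O\operatorname{diag}(a_j)\mathbf O^\top
$$
for an orthogonal matrix $\mathbf O$.

The statistic $\hat l(h)$ is invariant under invertible affine transformations of the data. With $\gamma=2(\alpha-1)$, we may therefore replace $X_t$ by
$$
Y_t=\operatorname{diag}\big(\sqrt{\gamma k_j}\big)\mathbf O^\top\mathbf\Sigma^{-1/2}(X_t-\mathrm EX_t).
$$
Write $e_{\lambda,s}(t)=e^{-\lambda(t-s)}\mathbf 1_{\{s\le t\}}$, and let $e_{\lambda,s}\in\mathbb R^N$ collect its values at $t=1,\dots,N$. Given $M$, the columns of the $N\times d$ data matrix $\mathbf Y$ are independent centred Gaussian vectors with covariances
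$$
\mathbf T_j=\gamma k_j\int e_{k_j\theta,s}\,e_{k_j\theta,s}^\top\,M(d\theta,ds). \tag{4}
$$
Since $\int\theta^{-1}e^{-\theta u}\pi(d\theta)=r(u)/(\alpha-1)$, we have $\mathrm E(\mathbf T_j)_{tt'}=r(k_j|t-t'|)$.

Put $\eta=(1-1/p-\beta)/2>0$. Write $\mathbf Y=\mathbf F+\mathbf S$, where $\mathbf F$ is the contribution of $\theta>N^{-\eta}$ and $\mathbf S$ is that of $\theta\le N^{-\eta}$. These matrices are independent given $M$. Correspondingly, $\mathbf T_j=\mathbf T_j^F+\mathbf T_j^S$.

We use three further matrices:

- $\mathbf\Pi=\mathbf I-N^{-1}\mathbf 1\mathbf 1^\top$ is the centring projection.
- $\mathbf J_m$ is the shift, with $(\mathbf J_mx)_t=x_{t+m}$ for $t\le N-m$ and zero otherwise.
- $\nabla$ is the $(N-h)\times N$ matrix with $(\nabla x)_t=x_t-x_{t+h}$.

Set $\widetilde{\mathbf Y}=N^{-1/2}\mathbf\Pi\mathbf Y$, and define $\widetilde{\mathbf F}$ and $\widetilde{\mathbf S}$ in the same way. We will repeatedly bound the norm of a symmetric matrix by its largest absolute row sum.

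### A.2 Auxiliary results

**Lemma A.1.** *Fix $\delta>0$. Let $u=u_N>0$, and let $g_1,\dots,g_N\ge0$ be deterministic functions with $\mathrm E\int g_t\,dM\le uN^{-\delta}$. Then w.h.p., for all $t\le N$,*
$$
b\int g_t\,d\pi\,ds+\sum_i v_ig_t(\theta_i,s_i)\mathbf 1_{\{v_ig_t(\theta_i,s_i)\le u\}}\le(1+2/\delta)u.
$$

*Proof.* The first term is at most $u$. Let $Z_t$ denote the sum, and set $\lambda=\delta u^{-1}\log N$. By convexity, $e^{\lambda z}-1\le N^\delta z/u$ for $0\le z\le u$. The exponential formula for Poisson processes gives $\mathrm Ee^{\lambda Z_t}\le e$. Hence $\mathbb P(Z_t>2u/\delta)\le eN^{-2}$, and a union bound completes the proof. ∎

**Lemma A.2.** *Let $\mathbf G$ have $d$ independent centred Gaussian columns with covariances $\mathbf C_j$, where $\|\mathbf C_j\|\le A$ and $\operatorname{tr}\mathbf C_j\le B$. If $\|\mathbf J\|\le1$, then*
$$
\mathrm E\big\|\mathbf G^\top\mathbf J\mathbf G-\operatorname{diag}(\operatorname{tr}\mathbf J\mathbf C_j)\big\|\le C\big(\sqrt{dAB}+dA\big).
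$$
*In particular, $\mathrm E\|\mathbf G\|^2\le C(B+dA)$.*

*Proof.* We can write $\mathbf Gx=\mathbf L_x\zeta$, where $\zeta$ is a standard Gaussian vector and $\mathbf L_x=(x_1\mathbf C_1^{1/2},\dots,x_d\mathbf C_d^{1/2})$. For a unit vector $x$, we have $\|\mathbf L_x\|^2\le A$ and $\|\mathbf L_x\|_F^2\le B$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$
|\zeta^\top\mathbf B\zeta-\operatorname{tr}\mathbf B|\le C\big(\sqrt u\,\|\mathbf B\|_F+u\|\mathbf B\|\big)
$$
with probability at least $1-2e^{-u}$. Apply it to $\mathbf B=\mathbf L_x^\top\mathbf J\mathbf L_y$, with $x,y$ ranging over a $1/4$-net of the unit sphere of size at most $9^d$. It follows that the norm in question is at most $C(\sqrt{(d+u)AB}+(d+u)A)$ with probability at least $1-2e^{-u}$. Integrating over $u$ gives the claim. ∎

The next lemma is a version of a result of Kahan (1975).

**Lemma A.3.** *If $\mathbf H$ and $\mathbf E$ are real $d\times d$ matrices and $\mathbf H$ is symmetric, then*
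$$
\big|\operatorname{spr}(\mathbf H+\mathbf E)-\|\mathbf H\|\big|\le(1+2\lceil\log_2d\rceil)\|\mathbf E\|.
$$

*Proof.* Take a Schur decomposition $\mathbf U^*(\mathbf H+\mathbf E)\mathbf U=\mathbf B_0+\mathbf B_1$, with $\mathbf B_0$ diagonal and $\mathbf B_1$ strictly upper triangular. Then $\mathbf B_1$ is the strictly upper triangular part of $\mathbf U^*(\mathbf E-\mathbf E^\top)\mathbf U$.

Repeated bisection of the index set writes this part as a sum of $\lceil\log_2d\rceil$ matrices, each consisting of submatrices in disjoint rows and columns. Each has norm at most $2\|\mathbf E\|$. The claim follows from $\operatorname{spr}(\mathbf H+\mathbf E)=\|\mathbf B_0\|$. ∎

**Lemma A.4.** *The following estimates hold.*

*(a) $A_N:=\max_j\|\mathbf T_j^F\|=O_P(N^{\eta+1/p})$. In particular, $dA_N/N$ is negligible.*

*(b) $\max_j\|\nabla\mathbf T_j^S\nabla^\top\|=O_P(N^{1/p})$.*

*(c) $\varepsilon_N:=N^{-1}\max_j\operatorname{tr}\mathbf T_j^S$ is negligible.*

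*(d) $\max_j|N^{-1}\operatorname{tr}(\mathbf J_m\mathbf T_j^F)-r(k_jm)|=o_P(1)$ for each fixed $m\ge0$.*

*Proof.* Let $H_t=\int e_{k_*\theta,s}(t)\,M(d\theta,ds)$, which has mean $1/(k_*(\alpha-1))$. Since $N\nu_0((N^{1/p},\infty))\to0$,
$$
\max_{0<s_i\le N}v_i\le N^{1/p}\quad\text{w.h.p.} \tag{5}
$$
An atom with $s_i\le0$ contributes at most $H_0=O_P(1)$ to any $H_t$ with $t\ge1$. Lemma A.1, with $u=N^{1/p}$ and $\delta=1/(2p)$, therefore gives $\max_{1\le t\le N}H_t=O_P(N^{1/p})$.

We have $\sum_te_{\lambda,s}(t)\le1+1/\lambda$. Thus the $t$th row sum of $\mathbf T_j^F$ is at most $CN^\eta H_t$, which proves (a).

The sequence $e_{\lambda,s}$ has total variation at most two, so $\sum_t|(\nabla e_{\lambda,s})_t|\le2h$. Also, $|(\nabla e_{\lambda,s})_t|\le e_{\lambda,s}(t)+e_{\lambda,s}(t+h)$. Hence the $t$th absolute row sum of $\nabla\mathbf T_j^S\nabla^\top$ is at most $C(H_t+H_{t+h})$, which proves (b).

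For (c), note that $k_*\le k_j\le2$. Then (4) gives
$$
\mathrm E\,\varepsilon_N\le C\int_0^{N^{-\eta}}\theta^{-1}\pi(d\theta)\le CN^{-\eta(\alpha-1)}.
$$

Since $|\operatorname{tr}(\mathbf J_m\mathbf T_j^S)|\le N\varepsilon_N$, it suffices to prove (d) for $\mathbf T_j$. We have $(\mathbf T_j)_{t,t+m}=k_jQ_t(k_j)$, where
$$
Q_t(k)=\gamma\int e^{-k\theta m}e_{2k\theta,s}(t)\,M(d\theta,ds).
$$
Time shifts of $M$ are ergodic, so $N^{-1}\sum_{t=1}^{N-m}Q_t(k)\to r(km)/k$ for each $k$. These averages are monotone in $k$, and the limit is continuous. The convergence is therefore uniform on $[k_*,2]$. ∎

### A.3 Reduction to a symmetric problem

Let $\mathbf R=\operatorname{diag}(r(k_jh))$ and $\mathbf W=\widetilde{\mathbf S}^\top\widetilde{\mathbf S}$, and define
$$
\ell_N=\max_{x\ne0}\frac{x^\top(\mathbf R+\mathbf W)x}{x^\top(\mathbf I+\mathbf W)x}\in[\rho_h,1).
$$

**Proposition A.5.** *The sample variance matrix is invertible w.h.p., and $\hat l(h)=\ell_N+o_P(1)$.*

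*Proof.* **Step 1: the fast part.** For $m\in\{0,h\}$, let $\mathbf V_m=\operatorname{diag}(N^{-1}\operatorname{tr}\mathbf J_m\mathbf T_j^F)$. Apply Lemma A.2 conditionally on $M$, with $A=A_N$ and $B=\max_j\operatorname{tr}\mathbf T_j^F=O_P(N)$. It shows that $N^{-1}\mathbf F^\top\mathbf J_m\mathbf F-\mathbf V_m$ is negligible. In particular, $\|\mathbf F\|=O_P(\sqrt N)$.

Moreover, $\mathrm E(\|(\mathbf I-\mathbf\Pi)\mathbf F\|_F^2\mid M)\le dA_N$, so centring has a negligible effect. We conclude that
$$
\widetilde{\mathbf F}^\top\mathbf J_m\widetilde{\mathbf F}-\mathbf V_m\ \text{ is negligible}. \tag{6}
$$
By Lemma A.4(d), $\mathbf V_0=\mathbf I+o_P(1)$ and $\mathbf V_h=\mathbf R+o_P(1)$.

**Step 2: increments of the slow part.** Since $\operatorname{tr}(\nabla\mathbf T_j^S\nabla^\top)\le4N\varepsilon_N$, Lemmas A.2 and A.4 give
$$
N^{-1}\|\nabla\mathbf S\|^2=O_P(\varepsilon_N+dN^{1/p-1}).
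$$
Up to signs, each of $(\mathbf I-\mathbf J_h)\widetilde{\mathbf S}$ and $(\mathbf I-\mathbf J_h^\top)\widetilde{\mathbf S}$ consists of the rows of $N^{-1/2}\nabla\mathbf S$ and $h$ rows of $\widetilde{\mathbf S}$. The entries of $\mathbf S$ have variance at most one, so a row of $\widetilde{\mathbf S}$ has expected squared norm at most $4d/N$. Consequently,
$$
(\mathbf I-\mathbf J_h)\widetilde{\mathbf S}\ \text{ and }\ (\mathbf I-\mathbf J_h^\top)\widetilde{\mathbf S}\ \text{ are negligible}. \tag{7}
$$

**Step 3: the sample variance.** Let $\mathbf Q$ be the orthogonal projection onto the column space of $\widetilde{\mathbf S}$. It has rank at most $d$, and $\mathbf Q\mathbf\Pi=\mathbf Q$. Apply Lemma A.2 to $\mathbf Q\mathbf F$, conditionally on $(M,\mathbf S)$, with $A=A_N$ and $B=dA_N$. It shows that $\mathbf Q\widetilde{\mathbf F}$ is negligible.

For every $x$,
$$
2|\langle\widetilde{\mathbf F}x,\widetilde{\mathbf S}x\rangle|\le\|\mathbf Q\widetilde{\mathbf F}\|\big(\|x\|^2+x^\top\mathbf Wx\big).
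$$
Together with (6), this shows that $\mathbf C:=\widetilde{\mathbf Y}^\top\widetilde{\mathbf Y}$ satisfies
$$
x^\top\mathbf Cx=(1+o_P(1))\,x^\top(\mathbf I+\mathbf W)x\quad\text{uniformly in }x. \tag{8}
$$
In particular, w.h.p. $\mathbf C$ is invertible and $\|\mathbf C^{-1}\|\le2$. No bound on $\|\mathbf W\|$ has been used.

**Step 4: the spectral radius.** With $\mathbf B=\mathbf I-\mathbf J_h$,
$$
\mathbf C-\widetilde{\mathbf Y}^\top\mathbf J_h\widetilde{\mathbf Y}
=\widetilde{\mathbf F}^\top\mathbf B\widetilde{\mathbf F}+\widetilde{\mathbf Y}^\top\mathbf B\widetilde{\mathbf S}+\widetilde{\mathbf S}^\top\mathbf B\widetilde{\mathbf F}.
$$
Multiply by $\mathbf C^{-1/2}$ on both sides. Using (6), (7) and $\|\widetilde{\mathbf Y}\mathbf C^{-1/2}\|=1$, we obtain
$$
\mathbf C^{-1/2}\widetilde{\mathbf Y}^\top\mathbf J_h\widetilde{\mathbf Y}\mathbf C^{-1/2}=\mathbf H+\mathbf E,\qquad 
\mathbf H=\mathbf I-\mathbf C^{-1/2}(\mathbf V_0-\mathbf V_h)\mathbf C^{-1/2},
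$$
where $\mathbf E$ is negligible. The matrix on the left has norm at most one and spectral radius $\frac{N-h}{N-1}\hat l(h)$. Since $\mathbf H$ is symmetric, Lemma A.3 gives $\hat l(h)=\|\mathbf H\|+o_P(1)$.

Finally, $\mathbf I-\mathbf R\succeq(1-\rho_h)\mathbf I$. Hence, by (8), uniformly in $x\ne0$,
$$
\frac{x^\top(\mathbf V_0-\mathbf V_h)x}{x^\top\mathbf Cx}=(1+o_P(1))\frac{x^\top(\mathbf I-\mathbf R)x}{x^\top(\mathbf I+\mathbf W)x}.
$$
The last ratio lies in $(0,1)$, so $\|\mathbf H\|=\ell_N+o_P(1)$. ∎

For a positive continuous function $\omega$ on $[-1,1]$, put
$$
\mathbf Z_\omega=\widetilde{\mathbf S}\operatorname{diag}(\omega(a_j))\widetilde{\mathbf S}^\top,\qquad 
\mathbf T_\omega=\frac1d\sum_j\omega(a_j)\mathbf T_j.
$$
For $\ell\in(\rho_h,1)$, the inequality $\ell_N\le\ell$ is equivalent to $(1-\ell)\mathbf W\preceq\ell\mathbf I-\mathbf R$. Therefore
$$
\ell_N\le\ell\iff\|\mathbf Z_{\omega_{h,\ell}}\|\le1. \tag{9}
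$$

**Proposition A.6.** *For each fixed $\omega$,*
$$
\|\mathbf Z_\omega\|=(1+o_P(1))\frac dN\|\mathbf\Pi\mathbf T_\omega\mathbf\Pi\|+o_P(1).
$$

*Proof.* By Tropp (2015, Theorem I), independent centred symmetric $N\times N$ matrices $\mathbf B_j$ satisfy
$$
\mathrm E\Big\|\sum_j\mathbf B_j\Big\|\le C\sqrt{\log N}\,\Big\|\sum_j\mathrm E\mathbf B_j^2\Big\|^{1/2}+C\log N\,\Big(\mathrm E\max_j\|\mathbf B_j\|^2\Big)^{1/2}.
$$
We work conditionally on $M$. The columns $\zeta_j$ of $\widetilde{\mathbf S}$ have covariances $\mathbf C_j=N^{-1}\mathbf\Pi\mathbf T_j^S\mathbf\Pi$, with traces at most $\varepsilon_N$. Take
$$
\mathbf B_j=\omega(a_j)(\zeta_j\zeta_j^\top-\mathbf C_j),\qquad\overline{\mathbf Z}=\sum_j\omega(a_j)\mathbf C_j.
$$
The Gaussian fourth moment formula gives
$$
\mathrm E(\zeta_j\zeta_j^\top-\mathbf C_j)^2=(\operatorname{tr}\mathbf C_j)\mathbf C_j+\mathbf C_j^2\preceq2\varepsilon_N\mathbf C_j.
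$$
If $\varepsilon_N>0$, Jensen's inequality gives $\mathrm E\exp(\|\zeta_j\|^2/(4\varepsilon_N))\le\sqrt2$. Hence $\mathrm E\max_j\|\zeta_j\|^4\le C\varepsilon_N^2\log^2N$. It follows that
$$
\mathrm E\big(\|\mathbf Z_\omega-\overline{\mathbf Z}\|\mid M\big)\le C\big(\varepsilon_N\|\overline{\mathbf Z}\|\log N\big)^{1/2}+C\varepsilon_N\log^2N.
$$
By Lemma A.4(c), $\|\mathbf Z_\omega-\overline{\mathbf Z}\|=o_P(1)(1+\|\overline{\mathbf Z}\|)$. Finally,
$$
\Big\|\overline{\mathbf Z}-\frac dN\mathbf\Pi\mathbf T_\omega\mathbf\Pi\Big\|\le C\,\frac{dA_N}N,
$$
which is negligible. ∎

### A.4 The norm of the conditional covariance

**Proposition A.7.** *In case (J), $\Xi_N$ has the limit law stated in Theorem 3.2, and*
$$
N^{-1/\alpha}\|\mathbf\Pi\mathbf T_\omega\mathbf\Pi\|=\Xi_N\,\mathcal N(\omega)+o_P(1).
$$

*Proof.* Fix $\epsilon>0$. Call an atom *exceptional* if $0<s_i\le N$ and $v_i/\theta_i>\epsilon N^{1/\alpha}$.

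**Step 1: the exceptional atoms.** The points $(v_i,N^{1/\alpha}\theta_i,s_i/N)$ of the exceptional atoms form a Poisson process with intensity
$$
\mathbf 1_{\{0<y<v/\epsilon,\ 0<u\le1\}}\frac{y^{\alpha-1}e^{-yN^{-1/\alpha}}}{\Gamma(\alpha)}\,\nu_0(dv)\,dy\,du.
$$
These intensities increase to a measure of finite mass $\epsilon^{-\alpha}\int v^\alpha\nu_0(dv)/\Gamma(\alpha+1)$. The point processes therefore converge in total variation. The probability of having no point, with $\epsilon=x/(\alpha-1)$, gives the limit law of $\Xi_N$.

It also follows that the number of exceptional atoms is $O_P(1)$. Uniformly over these atoms, the quantities
$$
v_i,\qquad(N^{1/\alpha}\theta_i)^{\pm1},\qquad\frac N{N-s_i},\qquad\frac N{|s_i-s_{i'}|}\quad(i\ne i') \tag{10}
$$
are $O_P(1)$.

**Step 2: the remainder.** Let $M'$ be $M$ with the exceptional atoms removed. Write $\mathbf T_\omega=\mathbf T^e+\mathbf T'$, where $\mathbf T'$ is the contribution of $M'$. Set
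$$
w(\theta)=\min(N,1+1/\theta),\qquad g_t(\theta,s)=w(\theta)\,e_{k_*\theta,s}(t).
$$
Since $\sum_{t=1}^Ne_{k_j\theta,s}(t)\le w(\theta)/k_*$, the $t$th row sum of $\mathbf T'$ is at most $C\int g_t\,dM'$.

As $(\alpha-1)^2>0$, we can choose $q$ with $\max(0,2-\alpha)<q<1/\alpha$. The bound $w(\theta)\le1+N^q\theta^{q-1}$ gives
$$
\mathrm E\int g_t\,dM=\int\frac{w(\theta)}{k_*\theta}\,\pi(d\theta)\le CN^q.
$$
We claim that w.h.p. every atom of $M'$ contributes at most $2\epsilon N^{1/\alpha}$ to each $\int g_t\,dM'$, $1\le t\le N$.

- If $0<s_i\le N$, the contribution is at most $v_i+v_i/\theta_i\le N^{1/p}+\epsilon N^{1/\alpha}$, by (5).
- If $s_i\le0$, it is at most $\int g_0\,dM=O_P(N^q)$.
- If $s_i>N$, it vanishes.

This proves the claim. Lemma A.1, with $u=2\epsilon N^{1/\alpha}$ and $\delta=(1/\alpha-q)/2$, now yields
$$
\|\mathbf T'\|\le C\epsilon N^{1/\alpha}\quad\text{w.h.p.}, \tag{11}
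$$
where $C$ does not depend on $\epsilon$.

**Step 3: the exceptional part.** For exceptional $i$, let
$$
f_{i,a}=\sqrt{\gamma v_ik(a)\omega(a)}\ \mathbf\Pi e_{k(a)\theta_i,s_i}.
$$
Then $\mathbf\Pi\mathbf T^e\mathbf\Pi=\sum_i\int f_{i,a}f_{i,a}^\top\,\mu_N(da)$. Its norm equals that of the Gram operator on $\bigoplus_iL^2(\mu_N)$ with kernel $\langle f_{i,a},f_{i',a'}\rangle$.

By (10), the following hold uniformly in $k,k'\in[k_*,2]$. Summing a geometric series gives
$$
\langle e_{k\theta_i,s_i},e_{k'\theta_i,s_i}\rangle=\frac{1+o_P(1)}{(k+k')\theta_i}.
$$
For $s_i<s_{i'}$,
$$
\langle e_{k\theta_i,s_i},e_{k'\theta_{i'},s_{i'}}\rangle\le Ce^{-k_*\theta_i(s_{i'}-s_i)}w(\theta_{i'})=o_P(N^{1/\alpha}).
$$
Inserting $\mathbf\Pi$ changes these inner products by at most
$$
Cw(\theta_i)w(\theta_{i'})/N=O_P(N^{2/\alpha-1})=o_P(N^{1/\alpha}).
$$

Up to an error of norm $o_P(N^{1/\alpha})$, the Gram operator is therefore block diagonal. Its $i$th block is $(\alpha-1)v_i/\theta_i$ times the operator with kernel (2) on $L^2(\mu_N)$.

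The norm of the latter operator converges to $\mathcal N(\omega)$. To see this, compose the kernel with the quantile functions of $\mu_N$ and $\mu$, which preserves the operator norms. The resulting kernels on $[0,1]^2$ converge boundedly and almost everywhere, and hence in Hilbert–Schmidt norm.

Restricting the maximum in $\Xi_N$ to exceptional atoms changes $\Xi_N$ by at most $(\alpha-1)\epsilon$. Together with (11), this gives
$$
\big|N^{-1/\alpha}\|\mathbf\Pi\mathbf T_\omega\mathbf\Pi\|-\Xi_N\mathcal N(\omega)\big|\le C\epsilon\quad\text{w.h.p.}
$$
Since $\epsilon$ is arbitrary, the proof is complete. ∎

The Gaussian case is a centred and weighted version of the Toeplitz asymptotics in Merlevède et al. (2019, Theorem 2.3).

**Proposition A.8.** *In case (G), $N^{\alpha-2}\|\mathbf\Pi\mathbf T_\omega\mathbf\Pi\|\to\mathcal N(\omega)$. If $\nu_0=0$ and $\alpha\ge2$, then $\|\mathbf T_\omega\|=O(\log N)$.*

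*Proof.* Here $(\mathbf T_j)_{tt'}=r(k_j|t-t'|)$, and the second assertion follows from row sums.

For the first, identify $\mathbb R^N$ isometrically with step functions on $[0,1]$. Then $\mathbf\Pi$ subtracts the mean, and $N^{\alpha-2}\mathbf T_\omega$ has kernel
$$
N^{\alpha-1}\int\omega(a)\,r\big(k(a)\,|\lceil Nx\rceil-\lceil Ny\rceil|\big)\,\mu_N(da).
$$
This kernel is bounded by $C|x-y|^{1-\alpha}$. Uniformly on $|x-y|\ge\epsilon$, it converges to $|x-y|^{1-\alpha}\int k^{1-\alpha}\omega\,d\mu$. By Schur's test, the strip $|x-y|<\epsilon$ contributes at most $C\epsilon^{2-\alpha}$ to the norm. The operators therefore converge in norm, and so do their compressions to functions with mean zero. ∎

### A.5 Completion of the proof

*Proof of Theorem 3.2.* In part (iii), Propositions A.6 and A.8 give $\|\mathbf Z_\omega\|=o_P(1)$. By (9), $\ell_N\to\rho_h$ in probability, and Proposition A.5 applies.

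For (i) and (ii), let $z_N=\tau_N\Xi_N$ and $z_N=\tau_N$, respectively. The limit of $\Xi_N$ is almost surely positive, so Propositions A.6–A.8 yield
$$
\|\mathbf Z_\omega\|=(1+o_P(1))\,z_N\,\mathcal N(\omega)+o_P(1). \tag{12}
$$
Fix $\rho_h<\ell<\ell'<1$, and put $\chi=\mathcal N(\omega_{h,\ell'})/\mathcal N(\omega_{h,\ell})<1$. If $L_h(z_N)\le\ell$, then $z_N\mathcal N(\omega_{h,\ell'})\le\chi$. If $L_h(z_N)>\ell'$, then $z_N\mathcal N(\omega_{h,\ell})>1/\chi$. By (9) and (12),
$$
\mathbb P\big(L_h(z_N)\le\ell,\ \ell_N>\ell'\big)\to0,\qquad 
\mathbb P\big(L_h(z_N)>\ell',\ \ell_N\le\ell\big)\to0.
$$
Both $\ell_N$ and $L_h(z_N)$ lie in $[\rho_h,1]$. Applying these limits to consecutive points of an arbitrarily fine finite grid in $(\rho_h,1)$ gives $\ell_N=L_h(z_N)+o_P(1)$. Proposition A.5 completes the proof. ∎
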